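# Learning a Latent Euclidean Map from Few Items: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Unfolding models place $N$ persons and $J$ items in $\mathbb R^K$ so that short distances correspond to high responses. Their recovery theory lets $J$ grow polynomially in $N$, although surveys usually have many persons and few items. We determine how many items are needed to learn the item map when the distribution of the persons is unknown. We consider the logistic distance model with $L+1$ response categories and randomly placed items. The map is not identified for any finite $J$, but the radius of its identified set is doubly exponentially small, namely $\exp\{-(L+1)^{(1+o(1))J/K}\}$. Estimation has a sharp threshold at $K\log\log N/\log(L+1)$ items. If $J$ exceeds this value by any fixed factor, a polynomial-time estimator recovers all items uniformly at rate $N^{-1/2}$, up to logarithmic factors. If $J$ falls short by any fixed factor, no estimator attains any polynomial rate. The same identification law holds in logistic item factor analysis.

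**Keywords:** multidimensional unfolding, latent space model, incidental parameters, partial identification, random subset sums

## 1 Introduction

Ratings, endorsements and votes are often summarized by a map on which each person lies near the items that he or she favors. The item positions are frequently the main object of interest, as when parties, brands or policy statements are compared. Adding persons to such a study is much easier than lengthening the questionnaire.

Chen, Chen and Zhang (2026) study the model in which the mean response is a known function of a drift minus a squared distance. For bounded responses, a nonlinear link and a well-conditioned configuration, they recover all positions with uniform error $O_p\{J^{-1/(2K+4)}\log^2(NJ)\}$, provided that $J\le N=J^{O(1)}$. This leaves three questions open.

1. **Identification.** A person who answers $J$ items cannot be located more accurately than about $J^{-1/2}$. How much of this uncertainty passes to the item map when $N=\infty$?
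2. **Number of items.** Each item receives $N$ responses. How large must $J$ be for its position to be estimable with error near $N^{-1/2}$?
3. **Computation.** Can this accuracy be reached in polynomial time?

We answer these questions for the logistic link with binary ($L=1$) or binomial responses. Put
$$
J_N^*=\frac{K\log\log N}{\log(L+1)}. \tag{1}
$$
At this length, the number of response patterns is $(\log N)^K$. For randomly placed items, the best attainable error changes from $N^{-o(1)}$ to $N^{-1/2+o(1)}$ as $J$ passes from $(1-\epsilon)J_N^*$ to $(1+\epsilon)J_N^*$. For binary data the threshold is $K\log_2\log N$.

The upper bound rests on a global stability inequality, which compares the truth with every bounded competing configuration and population. The lower bound constructs different maps with exactly the same response distribution.

### 1.1 Related Literature

Chen, Ying and Zhang (2021) and Chen, Chen and Zhang (2026) prove configuration recovery in model-based unfolding. Huang and Gu (2026) obtain near-optimal estimation and inference in generalized latent factor models. These works estimate every person's position and let both dimensions of the data grow.

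With few items, the persons are incidental parameters (Neyman and Scott, 1948). They can sometimes be removed by conditioning (Rasch, 1960; Andersen, 1970) or by functional differencing (Bonhomme, 2012; Davezies, D'Haultfœuille and Mugnier, 2023). Chamberlain (2010) deduces non-identification from linear independence of the conditional pattern probabilities. Our lower bound makes that argument quantitative. Dhaene and Weidner (2023) propose approximate moment conditions for models without exact ones, and Chernozhukov et al. (2013) bound the shrinkage of identified sets in long panels.

Douglas (2001) proves asymptotic identifiability of item response curves. The closest quantitative result we know is due to Cui and Xu (2026). For latent variable models with a flexible latent distribution, they bound the identification ambiguity by $C\exp\{-c(\log J)^2\}$ under boundedness, nondegeneracy and sub-Gaussian tail conditions. We assume compact support and randomly placed items, and obtain a doubly exponential bound with a matching lower bound.

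Our analysis of subset sums adapts the second-moment approach of Karmarkar et al. (1986) and the covering argument of Lueker (1998); see Becchetti et al. (2022) for the multidimensional problem. Lemma 1 is a sampling inequality of the kind studied by Rieger and Zwicknagl (2010).

### 1.2 Notation

Let $[J]=\{1,\dots,J\}$. An *interval* of $[J]$ is a set of consecutive indices. The closed ball in $\mathbb R^K$ is $B(x,r)$, and $B(r)=B(0,r)$. A set $\Lambda$ is *$h$-dense* in $E$ if each point of $E$ is within $h$ of $\Lambda$. The integers $K,L\ge1$ and the radius $\rho\ge1$ are fixed, and
$$q=(L+1)^{1/K},\qquad\text{so that}\qquad q^{J_N^*}=\log N .$$
Positive constants $c,C$ may change between lines. They depend only on the fixed quantities in the assumptions, never on $N$, $J$ or a competing parameter.

Section 2 introduces the model, Section 3 the estimator and Section 4 the results. Section 5 is a discussion, and the appendices contain the proofs.

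## 2 The Logistic Distance Model

Persons $\theta_1,\dots,\theta_N$ are drawn independently from an unknown distribution $\mu$. Given the persons and the item configuration $A=(a_1,\dots,a_J)$, the responses are independent with
$$
y_{ij}\sim\mathrm{Binomial}\Big(L,\frac1{1+e^{-m_j(\theta_i)}}\Big),\qquad m_j(\theta)=\tau-\|\theta-a_j\|^2. \tag{2}
$$
The parameter space $\mathcal P$ consists of all $(\tau,A,\mu)$ with $|\tau|\le\rho$, $A\in B(\rho)^J$ and $\mu$ any probability measure on $B(\rho)$. Write $p_A(y\mid\theta)$ for the conditional probability of a pattern $y\in\{0,\dots,L\}^J$, and $P_{\tau,A,\mu}(y)=\int p_A(y\mid\theta)\,d\mu(\theta)$.

We use the uniform loss
$$
d_c(A,A')=\min_U\max_{j\in[J]}\|a_j'-Ua_j\|,
$$
where $U$ ranges over the isometries of $\mathbb R^K$. The *identification radius* at $(\tau,A,\mu)$ is
$$
\Delta_J=\sup\{d_c(A,A'):(\tau',A',\mu')\in\mathcal P,\ P_{\tau',A',\mu'}=P_{\tau,A,\mu}\}.
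$$

Recode a pattern by $\sigma_j=2y_j-L\in\{-L,-L+2,\dots,L\}$. For $S\subset[J]$ of even size, let $\Sigma(S)$ be the set of *balanced* patterns on $S$, meaning $\sum_{j\in S}\sigma_j=0$. We extend them by zero outside $S$, so patterns on disjoint sets can be added. Define
$$
X(\sigma)=\sum_j\sigma_ja_j,\qquad 
\Psi(x)=\log\int\frac{e^{x^\top\theta}}{Q(\theta)}\,d\mu(\theta),\qquad Q(\theta)=\prod_j\{2\cosh(m_j(\theta)/2)\}^L .
$$
On balanced patterns the term $\tau-\|\theta\|^2$ cancels from $\sum_j\sigma_jm_j(\theta)$. Hence, for $\sigma\in\Sigma([J])$,
$$
\log P_{\tau,A,\mu}(\sigma)=\sum_j\log\binom L{y_j}-\frac12\sum_j\sigma_j\|a_j\|^2+\Psi(X(\sigma)). \tag{3}
$$
This is a form of the Dutch identity (Holland, 1990).

**Remark 1 (Connection to conditional likelihood).** If two balanced patterns had the same value of $X$, their probability ratio would be free of $\mu$, as in the Rasch model. Generic configurations have no such ties. Their values of $X$ do, however, fill a ball with spacing about $q^{-J}$. A bounded analytic function is determined by its values on such a set up to an error of about $\exp(-q^J)$. Equating this error with $N^{-1/2}$ suggests (1).

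## 3 Proposed Method

The estimator calibrates each item against a common set of about $J_N^*$ anchor items. The anchor positions are unknown.

**Algorithm 1 (Coarse-to-fine calibration).**

1. **Input:** the responses, $\rho$ and $\epsilon\in(0,1)$. Let $n$ be the largest even integer not exceeding $(1+\epsilon)J_N^*$. Perform Steps 2 and 3 for each $j=n,\dots,J$.
2. **Profile criterion.** Let $\widehat P$ be the empirical pattern distribution on the items $\{1,\dots,n-1,j\}$. For $A'\in B(\rho)^n$, set
$$\mathcal D(A')=\min_{\tau',\mu'}\|\widehat P-P_{\tau',A',\mu'}\|_\infty .$$
Here $\tau'$ ranges over an $N^{-1/2}$-net of $[-\rho,\rho]$, and $\mu'$ over the distributions on an $N^{-1/2}$-net of $B(\rho)$.
3. **Search.** Start from $A_0=0$ and put $r_t=2^{-t}\rho$. For $t=0,\dots,\lceil\log_2(\rho N)\rceil$, let $A_{t+1}$ minimize $\mathcal D$ over an $e^{-n^2}r_t$-net, containing $A_t$, of
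$$\{A'\in B(\rho)^n:\ a_1'=0,\ \max_i\|a_i'-a_{t,i}\|\le2r_t\}.$$
Call the last iterate $\widehat A^{(j)}$.
4. **Output.** Move each $\widehat A^{(j)}$ by an isometry minimizing its largest distance from $\widehat A^{(n)}$ on the anchors. Form $\widehat A$ by taking the anchors from $\widehat A^{(n)}$ and item $j$ from $\widehat A^{(j)}$.

**Remark 2.** For each $\tau'$, Step 2 is a linear program with $O(N^{K/2})$ variables. The nets in Step 3 have $\exp\{O(n^3)\}=N^{o(1)}$ points. The running time is therefore $J\cdot N^{O(1)}$.

## 4 Theoretical Guarantees

**Assumption 1.**

1.1. The drift satisfies $|\tau|\le\rho$. The support $\mathcal C\subset B(\rho/2)$ of $\mu$ is a finite union of compact convex sets with nonempty interior, and $\mu$ has density at least $c_0>0$ on $\mathcal C$.

1.2. The items $a_1,a_2,\dots$ are independent draws from a distribution $\nu$ on $B(\rho/2)$ with bounded density.

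The density of $\mu$ need not be smooth, and the supports of $\mu$ and $\nu$ need not meet. The estimator uses neither $\mathcal C$, $c_0$ nor $\nu$. Competing parameters range over all of $\mathcal P$.

### 4.1 Stability and Identification

**Definition 1.** Let $\epsilon\in(0,1/4)$, $D\ge1$, and let $J$ be even. A configuration is *$(\epsilon,D)$-regular* if the following hold.

- (R1) If $S\subset[J]$ is a union of at most three intervals and has even size $|S|\ge D\log J$, then $X(\Sigma(S))$ is $q^{-(1-\epsilon)|S|}$-dense in $B(20KL\rho)$.
- (R2) If $S$ is an interval with $|S|\ge J/2$, then the coefficients of every polynomial $p$ of degree at most two are bounded in absolute value by $J\max_{j\in S}|p(a_j)|$.

Lemma 5 shows that random configurations are regular with high probability.

**Theorem 1 (Global stability).** *Suppose Assumption 1.1 holds, $A\in B(\rho)^J$ is $(\epsilon,D)$-regular and $J$ is sufficiently large. For any $(\tau',A',\mu')\in\mathcal P$, let*
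$$\delta=\max_{\sigma\in\Sigma([J])}|\log P_{\tau,A,\mu}(\sigma)-\log P_{\tau',A',\mu'}(\sigma)|.$$
*Then*
$$d_c(A,A')\le J^C\delta+\exp\{-q^{(1-2\epsilon)J}\}.$$

The second term cannot be removed, and the base $q$ is exact.

**Theorem 2 (Identification radius).** *Under Assumption 1, almost surely $\Delta_J>0$ for every $J\ge2$, and*
$$\lim_{J\to\infty}\frac1J\log\log\frac1{\Delta_J}=\frac{\log(L+1)}K .$$

### 4.2 Configuration Recovery

**Theorem 3 (Sharp threshold).** *Suppose Assumption 1 holds. Fix $\epsilon\in(0,1)$ and let $N\to\infty$.*

1. ***(Above the threshold)*** *Let $J\ge(1+\epsilon)J_N^*$. With probability tending to one over the anchors, Algorithm 1 satisfies*
$$\mathbb E\{d_c(\widehat A,A)\mid A\}\le(\log N)^C\sqrt{\frac{\log J}N}.$$
*The bound is uniform over all positions of the other items in $B(\rho/2)$, and over all $(\tau,\mu)$ satisfying Assumption 1.1 with the given $(\mathcal C,c_0)$.*

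2. ***(Below the threshold)*** *Let $J\to\infty$ with $J\le(1-\epsilon)J_N^*$. There are populations $\mu_A$, indexed by $A$ and satisfying Assumption 1.1 with $(\mathcal C,c_0/2)$, with the following property. If $A\sim\nu^{\otimes J}$ and the data are generated from $(\tau,A,\mu_A)$, then every estimator $\widehat A$ satisfies*
$$\Pr\big[d_c(\widehat A,A)\ge\exp\{-(\log N)^{1-\epsilon/2}\}\big]\to1,$$
*even if $\tau$ and $\nu$ are known.*

**Remark 3.** Both parts concern typical configurations under the same item distribution. In particular, the lower bound does not rely on a specially chosen map.

### 4.3 Item Factor Analysis

Replace the signal in (2) by $m_j(\theta)=2(d_j+a_j^\top\theta)$, with unknown intercepts $|d_j|\le\rho$. For $L=1$ this is the multidimensional two-parameter logistic model. Its natural loss is
$$\min_{G\in\mathbb R^{K\times K},\,g\in\mathbb R^K}\ \max_j\|(a_j,d_j)-(Ga_j',\,d_j'+g^\top a_j')\|.$$

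**Theorem 4.** *Suppose $\mu$ and the $a_j$ satisfy Assumption 1. Define $\Delta_J$ for the factor model using this loss. Then the limit in Theorem 2 holds almost surely.*

## 5 Discussion

The item map can be learned at nearly the parametric rate from questionnaires too short to locate any person accurately. The relevant count is the number $(L+1)^J$ of response patterns, compared with $(\log N)^K$.

The results have several limits. They are asymptotic, and Algorithm 1 establishes polynomial complexity rather than a practical procedure. We have not determined the best logarithmic factor in Theorem 3 or the rate for the drift. The upper bounds require regular anchors and are not claimed for every configuration. Finally, the proofs use the exponential-family identity (3), so they do not give the threshold for the probit link.

## Appendix A: Analytic Preliminaries

Throughout the appendices, $J$ is sufficiently large.

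**Lemma 1 (Sampling).** *Let $x_0\in\mathbb R^K$. Suppose $F$ is holomorphic with $|F|\le M$ on the complex ball $\|z-x_0\|\le2r$. Let $\Lambda\subset\mathbb R^K$ be $h$-dense in $B(x_0,r)$, with $|F|\le\eta$ on $\Lambda\cap B(x_0,r)$. For every integer $1\le k\le r/(24h)$ and every real unit vector $e$,*
$$|F(x_0)|+\frac rk|\partial_eF(x_0)|\le C\{\eta+M(3/4)^k\}.$$

*Proof.* Take $x_0=0$ and $r=1$. By Cauchy's estimates on complex lines, the Taylor polynomial $p$ of degree $k$ satisfies $|F-p|\le M2^{-k}$ on $B(1)$. The polynomial $V(x)=(1-\|x\|^2)^kp(x)$ has degree at most $3k$, and has the same value and gradient as $F$ at $0$.

Let $m=\max_{B(1)}|V|=|V(x^*)|$. Bernstein's inequality on segments of half-length $1/4$ gives $|\partial_eV|\le12km$ on $B(3/4)$. It therefore suffices to bound $m$. If $\|x^*\|\ge1/2$, then $m\le2M(3/4)^k$. Otherwise, a point of $\Lambda$ within $1/(24k)$ of $x^*$ has $|V|\ge m/2$, so $m\le2(\eta+M2^{-k})$. ∎

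**Lemma 2 (Extrapolation).** *Let $F$ be entire, $R,M\ge1$ and $0<\eta\le1$. Suppose $|F|\le\eta$ on $B(1)$ and $|F|\le M$ on the complex ball of radius $20R$. Then $|F|\le6M\eta^{1/\log_2(20R)}$ on the complex ball of radius $R$.*

*Proof.* A polynomial of degree $m$ bounded by one on $B(1)$ is bounded by $(4R)^m$ on $B(2R)$, by Chebyshev's growth bound on lines through the origin. Apply Bernstein's ellipse bound to its restriction to $x+\zeta y$, $\zeta\in[-1,1]$, and evaluate at $\zeta=i$. This bounds it by $(1+\sqrt2)^m(4R)^m\le(10R)^m$ when $\|x+iy\|\le R$.

The Taylor polynomial of $F$ of degree $m$ is bounded by $\eta+M(20R)^{-m}$ on $B(1)$. Thus $|F|\le(10R)^m\eta+2M2^{-m}$ on the complex ball of radius $R$. Take $m=\lfloor\log(M/\eta)/\log(20R)\rfloor$. ∎

**Lemma 3.** *Let $H=\nabla^2\Psi$. Statements (a) and (b) hold for every parameter in $\mathcal P$.*

*(a) $\|\nabla\Psi\|\le\rho$, $\ 0\preceq H\preceq\rho^2I_K$, and $H(x+t)\preceq e^{2\rho\|t\|}H(x)$.*

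*(b) $\Psi$ extends holomorphically to $\|\mathrm{Im}\,x\|<1/\rho$, with gradient bounded by $2\rho$.*

*(c) Under Assumption 1.1, $H(x)\succeq\kappa I_K$ for $\|x\|\le L\rho J$, where $\kappa=J^{-K-3}$.*

*Proof.* The gradient and Hessian are the mean and covariance of $d\mu_x\propto e^{x^\top\theta}Q^{-1}d\mu$. Also $d\mu_{x+t}/d\mu_x\le e^{2\rho\|t\|}$. This gives (a). Part (b) follows from $\mathrm{Re}\int e^{it^\top\theta}d\mu_x\ge\cos1>1/2$ for $\|t\|<1/\rho$.

For (c), the function $x^\top\theta-\log Q(\theta)$ is $CJ$-Lipschitz on $B(\rho)$. Let $\theta^*$ maximize it over $\mathcal C$. Then $d\mu_x/d\mu\ge c$ on $\mathcal C\cap B(\theta^*,1/J)$, which contains a ball of radius $c/J$. Every directional variance is therefore at least $cJ^{-K-2}$. ∎

## Appendix B: Proofs for Random Configurations

**Lemma 4.** *Suppose Assumption 1.2 holds. Fix $\epsilon\in(0,1)$ and $R\ge\rho$. For even $n$, the set $X(\Sigma([n]))$ is $q^{-(1-\epsilon)n}$-dense in $B(R)$ with probability at least $1-Ce^{-cn}$.*

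*Proof.* Let $h=q^{-(1-\epsilon)n}$. Reserve the last $p$ pairs of items, where the constant $p$ is chosen below. Put $m=n-2p$ and $R'=R+1+2L\rho p$. For $0\le i\le p$, let $U_i$ be the set of points of $B(R'-2L\rho i)$ farther than $h/2$ from $X(\Sigma([m+2i]))$. Write $|U_i|$ for its volume.

**Most points are covered.** Let $\psi$ be the uniform density on $B(h/2)$, and define
$$f(x)=(L+1)^{-m}\sum_{\sigma\in\Sigma([m])}\psi(x-X(\sigma)),\qquad \phi(u)=\frac1{L+1}\sum_{l=0}^Le^{i(2l-L)u}.$$
The function $\phi$ is real and even. The sum of the entries of any pattern on $[m]$ is even, so the Fourier transform of $f$ is
$$\widehat f(t)=\widehat\psi(t)\,\frac1\pi\int_{-\pi/2}^{\pi/2}\prod_{j\le m}\phi(s+t^\top a_j)\,ds .$$
Write $f=f_0+f_1$, where $f_0$ is the contribution of $|s|,\|t\|\le t_0:=1/(2LR')$. In this region,
$$\phi(s+t^\top a_j)\ge e^{-L^2(s+t^\top a_j)^2},\qquad \widehat\psi(t)\ge\tfrac12,\qquad \cos(t^\top x)\ge\tfrac12\quad(x\in B(R')).$$
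Fourier inversion gives $f_0\ge cn^{-(K+1)/2}$ on $B(R')$.

Let $\chi(s,t)=\mathbb E\,\phi^2(s+t^\top a_1)$. By the Riemann–Lebesgue lemma, $\chi\to1/(L+1)$ as $\|t\|\to\infty$, uniformly in $s$. Since $1-\phi^2(u)\ge c\sin^2u$ and $a_1$ has a density, we also have
$$\chi(s,t)\le1-c\min(1,s^2+\|t\|^2),\qquad |s|\le\pi/2 .$$
Plancherel's identity and the Cauchy–Schwarz inequality now give
$$\mathbb E\|f_1\|_2^2\le C(1-ct_0^2)^m+Ch^{-K}(L+1)^{-(1-\epsilon/2)m}\le C_pe^{-3\beta},\qquad\beta=c_1n/p^2,$$
where $c_1$ does not depend on $p$. On $U_0$ we have $f=0$, so $|f_1|=f_0$. By Markov's inequality, $|U_0|\le e^{-2\beta}$ except with probability $C_pe^{-\beta/2}$.

**All points are covered.** Let $d$ be the difference of the next reserved pair. Giving this pair the values $\pm(L,-L)$ shows that $x\in U_{i+1}$ implies $x\pm Ld\in U_i$. Since $d$ has bounded density and is independent of $U_i$,
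$$\mathbb E(|U_{i+1}|\mid U_i)\le C|U_i|^2.$$
Outside an event of probability $Cpe^{-\beta}$, we therefore have $|U_{i+1}|\le e^\beta|U_i|^2$ for all $i<p$. This yields $|U_p|\le\exp(-2^p\beta)$.

Choose $p$ with $2^pc_1/p^2\ge L$. Then $|U_p|\le e^{-Ln}$. Since $h^K\ge(L+1)^{-n}$ and $e^L>L+1$, this is less than the volume of $B(h/2)$ for large $n$. Hence every ball of radius $h/2$ centered in $B(R)$ contains a point outside $U_p$. ∎

For a pattern $y$, put $a_y=\sum_jy_ja_j$ and $|y|=\sum_jy_j$. Call $A$ *$\epsilon$-separated* if:

- (S1) $\|a_y-a_{y'}\|\ge(4L)^{-J}$ whenever $y\ne y'$.
- (S2) For every $y$, at most $(L+1)^{\lceil2/\epsilon\rceil}$ patterns $y'$ satisfy $\|a_y-a_{y'}\|\le h_0:=q^{-(1+\epsilon)J}$.

**Lemma 5.** *Suppose Assumption 1.2 holds, and fix $\epsilon\in(0,1/4)$.*

*(a) There is $D$ such that, for even $J$, with probability at least $1-J^{-2}$, the configuration $(a_1,\dots,a_{J-1},a)$ is $(\epsilon,D)$-regular for every $a\in B(\rho)$.*

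*(b) The configuration $(a_1,\dots,a_J)$ is $\epsilon$-separated with probability at least $1-Ce^{-cJ}$.*

*Proof.* (a) For each $S$ in (R1), assign $(L,-L)$ to its two largest indices. Apply Lemma 4 to the remaining indices, with $\epsilon/2$ and radius $22KL\rho$. There are at most $(J+1)^6$ sets, so a union bound suffices when $D$ is large.

For (R2), discard the largest index of $S$. By Hoeffding's inequality, the empirical second-moment matrix of the monomials of degree at most two has smallest eigenvalue at least $c$, except with probability $Ce^{-cJ}$. Take a union bound over the intervals.

(b) For a nonzero integer vector $z$, the sum $\sum z_ja_j$ has density at most $C$. Thus (S1) fails with probability at most $C(2L+1)^J(4L)^{-J}$.

Let $p=\lceil2/\epsilon\rceil$. An affine subspace of dimension less than $p$ contains at most $(L+1)^{p-1}$ patterns. If (S2) fails, there are therefore affinely independent $y_0,\dots,y_p$ with $\|a_{y_i}-a_{y_0}\|\le h_0$. For fixed such patterns, the $p$ differences have joint density at most $C^p$, because their integer coefficient matrix has a nonzero $p\times p$ minor. The failure probability is at most $(L+1)^{J(p+1)}(Ch_0^K)^p\le C(L+1)^{-J}$. ∎

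## Appendix C: Proof of Theorem 1

Primes denote quantities for the competing parameter. Put
$$\lambda(\sigma)=\sum_j\sigma_j\lambda_j,\qquad \lambda_j=\tfrac12(\|a_j\|^2-\|a_j'\|^2).$$
By (3),
$$
|\Psi(X(\sigma))-\Psi'(X'(\sigma))-\lambda(\sigma)|\le\delta,\qquad\sigma\in\Sigma([J]). \tag{4}
$$
We will also use the following consequence of (R2).

**(G)** An affine map bounded by $\eta$ on the items of an interval of length at least $J/2$ is bounded by $CJ\eta$ on $B(\rho)$.

### C.1 Near Ties Force Linearity

Let $I$ be an interval of even size at least $J/2$, and put $h=q^{-(1-\epsilon)(|I|-2)}$. Call $\sigma,\tilde\sigma\in\Sigma(I)$ *close* if $\|X(\sigma)\|\le15K\rho$ and $\|X(\tilde\sigma-\sigma)\|\le4h$.

**Lemma 6.** *Let $v_j\in\mathbb R$ satisfy $|\sum_j(\tilde\sigma_j-\sigma_j)v_j|\le\Gamma$ for all close pairs. Then $\max_{j\in I}|v_j-\mathcal L(a_j)|\le CJ\Gamma$ for some affine function $\mathcal L$.*

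*Proof.* For $x\in B(14K\rho)$, choose $\sigma_x\in\Sigma(I)$ with $\|X(\sigma_x)-x\|\le h$. Set $\varphi(x)=\sum_j(\sigma_x)_jv_j$. Then $|\varphi(x)-\varphi(\tilde x)|\le\Gamma$ if $\|x-\tilde x\|\le2h$. Moreover, whenever both arguments lie in the domain,
$$
|\varphi(x+2a_j-2a_k)-\varphi(x)-2(v_j-v_k)|\le2\Gamma. \tag{5}
$$
To prove (5), use (R1) on $I\setminus\{j,k\}$ to approximate $x-(L-2)(a_j-a_k)$. Complete that pattern once with $(L-2,2-L)$ and once with $(L,-L)$. The two completions are close to $\sigma_x$ and $\sigma_{x+2a_j-2a_k}$, respectively.

Let $\|x\|,\|s\|\le2K\rho$. Pairing the positive and negative units of $\sigma_{s/2}$ writes $2X(\sigma_{s/2})$ as a sum of at most $LJ/2$ vectors $2(a_j-a_k)$. By the Steinitz lemma, vectors in $B(1)$ with zero sum can be ordered so that all partial sums lie in $B(K)$ (Grinberg and Sevast'yanov, 1980). Apply this after subtracting the mean of our vectors. In the resulting order, the walk started at $x$ stays in $B(14K\rho)$, and it ends within $2h$ of $x+s$. Summing (5) along the walk gives
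$$|\varphi(x+s)-\varphi(x)-2\varphi(s/2)|\le(LJ+1)\Gamma .$$

Take a simplex containing $B(2\rho)$ and contained in $B(2K\rho)$. Applying the last bound at $x$ and $x-s$ shows that
$$|\varphi(x+s)-2\varphi(x)+\varphi(x-s)|\le\Gamma':=2(LJ+1)\Gamma$$
whenever $x\pm s$ lie in the simplex.

We finish with the standard argument for second differences (cf. Whitney, 1957). Subtract from $\varphi$ its affine interpolant at the vertices. Suppose the remainder is bounded by $\eta$ at the ends of a segment, and let $M<\infty$ be its supremum norm there. Each point of the segment is the midpoint of the nearer end and another point of the segment. Hence $2M\le\eta+M+\Gamma'$. Induction over the faces bounds the remainder by $K\Gamma'$. Now apply (5) with $x=a_k-a_j$ and a fixed $k$. ∎

### C.2 A Short Block Detects Every Displacement

We have assumed no curvature of $\Psi'$ and no regularity of $A'$. The next lemma obtains a substitute for both from (4).

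**Lemma 7.** *There are a constant $C_0$ and an interval $T$ of even length $O(\log J)$, placed at either end of $[J]$, with the following property. Let $I=[J]\setminus T$ and suppose $\delta\le J^{-C_0}$. For all $\sigma\in\Sigma(I)$, $\|u\|\le3L\rho J$ and $b\in\mathbb R$,*
$$\|u\|+|b|\le J^C\max_{\alpha\in\Sigma(T)}\big|\Psi'(X'(\sigma+\alpha)+u)-\Psi'(X'(\sigma+\alpha))+b\big| .$$

*Proof.* Let $T=T_1\cup T_2$, where $T_1,T_2$ are adjacent intervals of even length. For $\alpha_i,\tilde\alpha_i\in\Sigma(T_i)$, put $s=X(\tilde\alpha_1-\alpha_1)$ and $t=X(\tilde\alpha_2-\alpha_2)$. Define $s',t'$ likewise using $X'$. Put
$$z=X'(\sigma+\alpha_1+\alpha_2),\qquad \|v\|_z^2=v^\top H'(z)v .$$
The mixed difference of (4) over the four resulting patterns eliminates $\lambda$ and gives
$$|s^\top\bar Ht-s'^\top\bar H't'|\le4\delta .$$
Here $\bar H$ and $\bar H'$ are the averages of the Hessians over the corresponding parallelograms.

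**The first block.** By (R1), choose $|T_1|=O(\log J)$ so that $X(\Sigma(T_1))$ is $\kappa/(4\rho^2)$-dense in $B(1)$. Fix $\alpha_1$ with $X(\alpha_1)$ this close to $0$. Given $t\ne0$, choose $\tilde\alpha_1$ with $X(\tilde\alpha_1)$ this close to $t/\|t\|$. Lemma 3 gives $s^\top\bar Ht\ge\kappa\|t\|/2$.

Since $\|s'\|=O(\log J)$, Lemma 3(a) also gives $\bar H'\preceq J^CH'(z)$ if $\|t'\|\le2$. By the Cauchy–Schwarz inequality,
$$
\|t\|\le J^{C_1}(\|t'\|_z+\delta)\qquad\text{whenever }\|t'\|\le2. \tag{6}
$$
The constant $C_1$ does not depend on the choice of $T_2$.

**The second block.** Put $C_0=K(C_1+4)$ and $w=J^{-C_0}$. Choose $|T_2|=O(\log J)$ so that $X(\Sigma(T_2))$ is $w$-dense in $B(1)$. Write $u=\|u\|e$ with $\|e\|=1$.

Cover $B(L\rho J)$ by $CJ^Kw^{1-K}$ boxes of length one along $e$ and cross-sectional diameter at most $w$. Group the patterns $\alpha_2$ according to the box containing $X'(\alpha_2)$. The balls $B(X(\alpha_2),w)$ cover $B(1)$, so the balls from some group cover volume at least $cJ^{-K}w^{K-1}$. That group contains $\alpha_2,\tilde\alpha_2$ with
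$$t'=\xi e+r,\quad|\xi|\le1,\quad\|r\|\le w,\qquad\|t\|\ge cJ^{-1}w^{1-1/K}-2w=(cJ^{C_1+3}-2)w .$$
Since $\|r\|_z\le\rho w$ and $\delta\le w$, inequality (6) gives $|\xi|\,\|e\|_z\ge J^2w$.

**Conclusion.** Let $\tilde H=\int_0^1\int_0^1H'(z+p_1u+p_2t')\,dp_1dp_2$ and $\eta=(e^\top\tilde He)^{1/2}$. Restricting the integral to $p_1\le1/J$ gives $\tilde H\succeq(c/J)H'(z)$. Thus $\eta\ge|\xi|\eta\ge(\rho+1)w$, and
$$|u^\top\tilde Ht'|\ge\|u\|\,\eta\,(|\xi|\eta-\rho w)\ge w^2\|u\| .$$
The left side is the absolute difference between the values of $\Psi'(\cdot+u)-\Psi'(\cdot)+b$ at $z+t'$ and $z$. The maximum in the lemma is therefore at least $w^2\|u\|/2$. It is also at least $|b|-\rho\|u\|$. These two bounds prove the claim. ∎

### C.3 Completion of the Proof

We may assume $\delta\le J^{-C_0}$, since $d_c\le2\rho$. Take $T$ and $I$ from Lemma 7, and define
$$\omega=\min_{\mathcal L\text{ affine}}\ \max_{j\in I}\|(a_j',\lambda_j)-\mathcal L(a_j)\|\le C .$$
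Let $\mathcal L(a)=(Ga,g^\top a)+v_0$ attain the minimum. For $\sigma\in\Sigma(I)$, balance gives
$$
\|X'(\sigma)-GX(\sigma)\|+|\lambda(\sigma)-g^\top X(\sigma)|\le CJ\omega. \tag{7}
$$
Since $X(\Sigma(I))$ is $1/2$-dense in $B(1)$, it follows that $\|G\|+\|g\|\le CJ$.

**Step 1: A gradient bound.** Fix $\alpha\in\Sigma(T)$ and set
$$F(x)=\Psi(x+X(\alpha))-\Psi'(Gx+X'(\alpha))-g^\top x-\lambda(\alpha).$$
By (4) and (7), $|F|\le\delta+CJ\omega$ on the $h$-dense set $X(\Sigma(I))$. By Lemma 3(b), $F$ is holomorphic and bounded by $CJ$ on every complex ball of radius $2J^{-2}$ centered in $B(16K\rho)$.

Apply Lemma 1 with $r=J^{-2}$ and an integer $1\le k\le J^{-3}/h$. For a close pair with $x=X(\sigma)$ and $x+\Delta=X(\tilde\sigma)$, we obtain
$$
|F(x+\Delta)-F(x)|\le J^C\{\delta+hk\omega+(3/4)^k\}. \tag{8}
$$

**Step 2: A self-improving inequality.** For the same pair, define
$$u=X'(\tilde\sigma-\sigma)-G\Delta,\qquad b=\lambda(\tilde\sigma-\sigma)-g^\top\Delta .$$
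Let $z=X'(\sigma+\alpha)$ and $z_0=Gx+X'(\alpha)$. Subtracting the instances of (4) at $\tilde\sigma+\alpha$ and $\sigma+\alpha$ gives
$$
\big|F(x+\Delta)-F(x)-\{\Psi'(z+u)-\Psi'(z)+b\}-E\big|\le2\delta, \tag{9}
$$
where
$$E=\{\Psi'(z+u+G\Delta)-\Psi'(z+u)\}-\{\Psi'(z_0+G\Delta)-\Psi'(z_0)\}.$$
By Lemma 3(a) and (7),
$$
|E|\le\rho^2\|G\Delta\|\,\|z+u-z_0\|\le CJh(\|u\|+J\omega). \tag{10}
$$
We have $\|u\|\le CJ\omega$ by (7), and $\|u\|\le3L\rho J$ directly. Since (8)–(10) hold for every $\alpha$, Lemma 7 yields
$$\|u\|+|b|\le J^C\{\delta+hk\omega+(3/4)^k\}.$$

On the other hand,
$$(u,b)=\sum_{j\in I}(\tilde\sigma_j-\sigma_j)\{(a_j',\lambda_j)-\mathcal L(a_j)\}.$$
Apply Lemma 6 to each coordinate of the residuals in braces. Their distance from affine maps is still $\omega$, so
$$\omega\le J^{C_2}\{\delta+hk\omega+(3/4)^k\}.$$
Choose $k=\lfloor J^{-C_2-3}/h\rfloor$ and absorb the middle term. Since $|I|=J-O(\log J)$, we conclude that
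$$
\omega\le2J^{C_2}\{\delta+(3/4)^k\},\qquad k\ge J^{-C}q^{(1-\epsilon)J}. \tag{11}
$$

**Step 3: From an affine map to an isometry.** Write $v_0=(v,v_*)\in\mathbb R^K\times\mathbb R$. By the definition of $\lambda_j$, the quadratic polynomial
$$\|a\|^2-\|Ga+v\|^2-2g^\top a-2v_*$$
is $O(\omega)$ at every $a_j$ with $j\in I$. By (R2), $\|G^\top G-I_K\|\le CJ\omega$. Replace $G$ by an orthogonal polar factor. This gives an isometry $U$ with $\|a_j'-Ua_j\|\le CJ\omega$ for $j\in I$.

Carry out the argument with $T$ at each end of $[J]$. The two sets $I$ cover $[J]$ and overlap in an interval longer than $J/2$. By (G), the two isometries differ on $B(\rho)$ by at most $J^C\{\delta+(3/4)^k\}$. Together with (11), this proves Theorem 1. ∎

## Appendix D: Proofs for Non-Identifiability

Fix a ball $\mathcal C_0\subset\mathcal C$.

**Lemma 8.** *Let $A$ be $\epsilon$-separated and suppose $\max_y|c_y|=1$. Then*
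$$F(\theta)=\sum_yc_y\exp(-|y|\,\theta^\top\theta+2a_y^\top\theta)$$
*satisfies $\sup_{\mathcal C_0}|F|\ge\exp(-J^{11}/h_0)$.*

*Proof.* Write $F(z)=\sum_{s=0}^{LJ}e^{-sz^\top z}F_s(z)$, where $F_s(z)=\sum_{|y|=s}c_ye^{2a_y^\top z}$. For complex $z$,
$$\sum_s|F_s(z)|\le e^{CJ(1+\|z\|)},\qquad|F(z)|\le e^{CJ(1+\|z\|^2)} .$$
Extrapolating $F$ directly to distance $1/h_0$ would lose a factor of two in the threshold, because of the quadratic exponent. We first separate the functions $F_s$.

Put $W=J^4/h_0$ and $R=J^2\sqrt W$. Then $2R\le W$ and $\log W\le CJ$. Suppose, for a contradiction, that $\sup_{\mathcal C_0}|F|<e^{-J^3R^2}=\exp(-J^{11}/h_0)$.

**Step 1: Extrapolation of $F$.** After rescaling $\mathcal C_0$, Lemma 2 gives
$$|F(z)|\le\exp(CJR^2-cJ^2R^2)\le e^{-R^2},\qquad \|z\|\le3R .$$

**Step 2: Separation of the total scores.** Let $\zeta=e^{i\pi/4}$. For $\vartheta\in[0,2\pi)$, define
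$$G_\vartheta(x)=\sum_se^{-is\vartheta}F_s(\zeta x),\qquad\Lambda_\vartheta=\{x\in\mathbb R^K:\|x\|^2\in\vartheta+2\pi\mathbb Z\}.$$
On $\Lambda_\vartheta$ we have $G_\vartheta(x)=F(\zeta x)$. Moreover, $\Lambda_\vartheta$ is $\pi/R$-dense in $\{\|x\|\ge R\}$.

Fix a real $x_1$ with $\|x_1\|=2R$. At each $x\in B(x_1,1)$, apply Lemma 1 with $r=R/2$ and $k=\lfloor R^2/(48\pi)\rfloor$. This gives
$$|G_\vartheta(x)|\le C(e^{-R^2}+e^{CJR-cR^2})\le e^{-c'R^2}.$$
Taking Fourier coefficients in $\vartheta$ shows that $|F_s(\zeta x)|\le e^{-c'R^2}$ on $B(x_1,1)$, for every $s$.

**Step 3: Extrapolation of $F_s$.** Apply Lemma 2 to $z\mapsto F_s(\zeta(x_1+z))$ with radius $2W$. We obtain
$$|F_s(z)|\le\exp(CJW-cR^2/J)\le e^{-W},\qquad \|z\|\le W .$$

**Step 4: Extraction of one coefficient.** We use a band-limited test function, as in Ingham (1936). Choose $y_0$ with $|c_{y_0}|=1$, and put $s=|y_0|$. Let $\mathcal N$ be the set of $y\ne y_0$ with $\|a_y-a_{y_0}\|\le h_0$. Let $e_y$ be the unit vector along $a_{y_0}-a_y$. With $\operatorname{sinc}u=(\sin u)/u$, set
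$$\Pi(a)=\prod_{l=1}^K\operatorname{sinc}^{J^2}\!\Big(\frac{2\sqrt K\,(a-a_{y_0})_l}{h_0}\Big)\prod_{y\in\mathcal N}\frac{\sin\{e_y^\top(a-a_y)\}}{\sin\|a_{y_0}-a_y\|}.$$
By (S1) and (S2), $\Pi(a)=\int e^{2it^\top a}\,dm(t)$ for a complex measure $m$ on $B(W)$ with total variation at most $e^{CJ}$. Also $\Pi(a_{y_0})=1$, $\Pi(a_y)=0$ for $y\in\mathcal N$, and $|\Pi(a_y)|\le2^{-J^2}e^{CJ}$ for all other $y$. Therefore
$$\frac12\le\Big|\sum_{|y|=s}c_y\Pi(a_y)\Big|=\Big|\int F_s(it)\,dm(t)\Big|\le e^{CJ-W},$$
which is impossible. ∎

**Lemma 9.** *Suppose Assumption 1.1 holds and $A$ is $\epsilon$-separated. Put $\gamma=\exp\{-q^{(1+2\epsilon)J}\}$. For every $A'\in B(\rho)^J$ with $\max_j\|a_j'-a_j\|\le\gamma^2$, there is a distribution $\mu'$ on $\mathcal C$, with density at least $c_0/2$, such that $P_{\tau,A',\mu'}=P_{\tau,A,\mu}$.*

*Proof.* The probability $p_A(y\mid\theta)$ is the exponential in Lemma 8 times a function of $y$ and a function of $\theta$. Both factors lie in $[e^{-CJ},e^{CJ}]$. The function $F$ of Lemma 8 is $e^{CJ}$-Lipschitz on $\mathcal C_0$, so its lower bound implies $\int_{\mathcal C_0}|F|\ge\exp(-CJ^{11}/h_0)$. Consequently, for all real vectors $(b_y)$,
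$$\int_{\mathcal C_0}\Big|\sum_yb_yp_A(y\mid\theta)\Big|\,d\theta\ge\gamma\|b\|_1 .$$
Since $|p_{A'}-p_A|\le CJ\gamma^2$, the same inequality holds for $A'$ with $\gamma/2$.

Let $r=P_{\tau,A,\mu}-P_{\tau,A',\mu}$, so that $\|r\|_\infty\le CJ\gamma^2$. The functional $\sum_yb_yp_{A'}(y\mid\cdot)\mapsto\sum_yb_yr_y$ has norm at most $CJ\gamma$ on a subspace of $L^1(\mathcal C_0)$. By the Hahn–Banach theorem, there is a function $g$ on $\mathcal C_0$ with
$$\|g\|_\infty\le CJ\gamma,\qquad \int p_{A'}(y\mid\theta)g(\theta)\,d\theta=r_y\quad\text{for all }y .$$
Summing over $y$ gives $\int g=0$. Take $d\mu'=d\mu+g\,d\theta$. ∎

## Appendix E: Proofs of Theorems 2–4

### E.1 Proof of Theorem 2

Fix $\epsilon$. By the Borel–Cantelli lemma, the conclusions of Lemma 5 hold almost surely for all large $J$.

For even $J$, Theorem 1 gives $\Delta_J\le\exp\{-q^{(1-2\epsilon)J}\}$. For odd $J$, apply it after deleting item $J$, and again after deleting item $J-1$. By (G), $\Delta_J\le CJ\exp\{-q^{(1-2\epsilon)(J-1)}\}$.

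For the lower bound, move $a_1$ toward $a_2$ by $\gamma^2$. By (S1), this shortens $\|a_1-a_2\|$ by $\gamma^2$. Lemma 9 gives $\Delta_J\ge\gamma^2/2$. Letting $\epsilon\to0$ along a sequence proves the limit. Deleting items from this pair of equivalent models shows that $\Delta_J>0$ for every $J\ge2$. ∎

### E.2 Proof of Theorem 3

**Above the threshold.** Work on the event of Lemma 5(a) for $n$ items, with $\epsilon/8$ in place of $\epsilon$. The second term in Theorem 1 is then at most $\exp\{-c(\log N)^{1+\epsilon/2}\}\le1/N$.

Fix $j\ge n$. Let $A^{(j)}$ and $P$ be the true configuration and pattern distribution on $\{1,\dots,n-1,j\}$. Put $\xi_j=\|\widehat P-P\|_\infty+N^{-1/2}$. All pattern probabilities in the model are at least $e^{-Cn}$. Theorem 1 therefore gives
$$
d_c(A^{(j)},A')\le e^{Cn}\{\mathcal D(A')+\xi_j\}\qquad\text{for all }A'\in B(\rho)^n. \tag{12}
$$

Suppose $d_c(A^{(j)},A_t)\le r_t$, which holds at $t=0$. Then some isometry sends $a_1$ to $0$ and sends $A^{(j)}$ into the search region. It maps $B(\rho/2)$ into $B(\rho)$, so the transformed population is admissible. Pattern probabilities are $Cn$-Lipschitz in the drift and in the largest displacement of a position. Rounding to the three nets gives
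$$
\mathcal D(A_{t+1})\le Cn(e^{-n^2}r_t+\xi_j). \tag{13}
$$
While $e^{-n^2}r_t\ge\xi_j$, inequalities (12) and (13) imply $d_c(A^{(j)},A_{t+1})\le r_{t+1}$. The search reaches a first $t$ with $e^{-n^2}r_t<\xi_j$. At that step, (13) gives $\mathcal D(A_{t+1})\le Cn\xi_j$, and $\mathcal D$ never increases afterwards. Thus
$$d_c(A^{(j)},\widehat A^{(j)})\le\eta:=e^{Cn}\max_{i\ge n}\xi_i .$$

After alignment, each $\widehat A^{(j)}$ is within $\eta$ of $U_jA^{(j)}$ for some isometry $U_j$. It is also within $2\eta$ of $\widehat A^{(n)}$ on the anchors. Hence $U_j$ and $U_n$ differ by at most $4\eta$ on the anchors, and (G) gives $d_c(\widehat A,A)\le Cn\eta$.

Hoeffding's inequality and a union bound give $\mathbb E\max_j\xi_j\le C\sqrt{(n+\log J)/N}$. Since $n=O(\log\log N)$, the claim follows.

**Below the threshold.** Use Lemma 9 with $\epsilon/8$. For large $N$, we have $\gamma^3\ge\exp\{-(\log N)^{1-\epsilon/2}\}$.

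Partition $\mathbb R^K$ into cubes of diameter $\gamma^2$, and partition $B(\rho/2)^J$ into the corresponding product cells. In each cell containing a separated configuration, fix one such configuration $A_0$. For every $A$ in that cell, choose $\mu_A$ with $P_{\tau,A,\mu_A}=P_{\tau,A_0,\mu}$. In the other cells put $\mu_A=\mu$. By Lemma 5(b), these other cells have total probability $o(1)$.

Outside them, the data and the estimator can be generated from the cell of $A$ and independent randomness. Condition on this randomness and on $a_2,\dots,a_J$. Then $\|\widehat a_1-\widehat a_2\|$ is constant as $a_1$ ranges over a cube. The event $d_c(\widehat A,A)\le\gamma^3$ confines $a_1$ to a spherical shell of thickness at most $4\gamma^3$ around $a_2$. This shell occupies a fraction at most $C\gamma$ of the cube. Since $\nu$ has bounded density and bounded support,
$$\Pr\{d_c(\widehat A,A)\le\gamma^3\}\le C\gamma+o(1).\qquad∎$$

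### E.3 Proof of Theorem 4

For two equivalent factor models, (4) holds with $\delta=0$ and $\lambda_j=d_j'-d_j$, now for all patterns. Lemmas 3, 6 and 7 and the proof of (11) apply unchanged. Write $\eta=\exp\{-q^{(1-2\epsilon)J}\}$, so that $\omega\le\eta$.

We first remove the constant $v_0$. Choose $\sigma\in\Sigma(I)$ with $\|X(\sigma)\|\le h$. By (R1), there is also a pattern $\tilde\sigma$ on $I$ with two entries equal to $L$, the rest balanced, and $\|X(\tilde\sigma)\|\le h$. For this pair, $(u,b)=2Lv_0+O(J\omega)$, and (8)–(10) remain valid. Lemma 7 gives $\|u\|+|b|\le J^C(h\|u\|+\eta)$. Hence $\|v_0\|\le J^C\eta$.

Using both placements of $T$ and (G), we obtain
$$(a_j',\,d_j'-d_j)=(Ga_j,\,g^\top a_j)+O(J^C\eta)\qquad\text{for all }j .$$
To invert $G$, let $e$ be a unit vector with $\|Ge\|\le1$. Choose $t$ in (6) within $2w$ of $e$. Then $\|t'\|\le\|Ge\|+CJw$, so (6) forces $\|Ge\|\ge J^{-C_1-1}$. Thus $\|G^{-1}\|\le J^C$, and the loss is at most $J^C\eta$. Odd $J$ is handled as in E.1.

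For the lower bound, the function in Lemma 8 becomes $\sum_yc_ye^{2a_y^\top\theta}$. Steps 3 and 4 of that proof apply to it directly, starting from $\mathcal C_0$. The proof of Lemma 9 then shows that changing $d_1$ by $\gamma^2$ can be compensated exactly by changing $\mu$. By (G) on the items $2,\dots,J$, this change has loss at least $c\gamma^2/J$. Let $\epsilon\to0$ as before. ∎
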